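# Back to the Shannon limit: Trading entailment calls for bits in first-order logic

Claude

*Autonomous unpublished manuscript*

**Lastras et al. showed that, in logics with finitely many models, the meaning of a statement can be conveyed in far fewer bits than its text, even when the sender does not know what the receiver knows. They anticipated an extension to richer logics. We determine what becomes of this gain in unrestricted first-order logic when the two parties are algorithms. The sender holds one of $2^n$ sentences. The receiver's knowledge, hidden from her, narrows it to at most $2^H$ texts and $2^\Lambda$ meanings, where $40\log_2 n\le\Lambda\le H\le n$. Both may search for proofs without limit, and together they may make $q$ calls to a device that decides entailment. We prove that the optimal worst-case cost at error probability $n^{-3}$ is $\Lambda+(H-\Lambda)/2^q$ bits, up to $O(\log n)$. The lower bound allows shared randomness and any number of rounds. To this precision, the classical limit $H$ cannot be beaten without calls, and each call halves the distance to the semantic limit. In second-order logic, $q\le\Lambda-40\log_2 n$ calls save at most $q+O(\log n)$ bits in the worst case.**

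In 1928, Hilbert and Ackermann asked for a procedure that would decide whether one first-order statement follows from another. Gödel's completeness theorem supplied half of it: when the conclusion follows, a patient search finds a proof. Church and Turing showed that the other half does not exist: when the conclusion does not follow, the searcher may never find out.

Communication might seem to need only the first half, since the sender is helping the receiver to prove things. We show that the entire advantage of sending meanings can rest on the missing half.

**An open frontier.** Following Carnap and Bar-Hillel [3], Lastras et al. [1, 2] identify the meaning of a statement with its set of models, or *kernel*. For finitely many models they find the cost of conveying a kernel. They also prove a principle called *No Need to Know*: the cost is essentially the same whether or not the sender knows the receiver's prior knowledge. Their sender hashes her kernel, in the manner of Slepian and Wolf [4]. They expect their results to extend beyond finite model theory, and to second-order logic. Other work studies synonym classes [5], the content of first-order messages [6], and deductive closures of finite knowledge bases [7, 8]. To our knowledge, none of it determines the effect of undecidability on the number of bits.

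**The two halves of deduction.** The reasoning device in [1] either proves a query or reports that there is no proof. In first-order logic no algorithm can do this. That fact alone does not rule out semantic compression. A sender who knows the receiver's knowledge reaches the semantic limit by proof search alone. A sender who does not know it could still hope to converse with the receiver while both search, stopping as soon as their proofs meet.

**Our contribution.** We count uses of the full device as a resource and find its worst-case exchange rate against bits, up to a logarithmic term. In particular, the conversation just described cannot work in general. We treat the task for which [1] states No Need to Know, in which the receiver must become able to prove everything the sender can.

Our code combines known ideas: hashing [4], binary search on an enumerable count [9], and greedy selection of representatives as in algorithmic statistics [10]. The main contribution is the matching converse. The closest earlier model is that of Buhrman, Klauck, Vereshchagin and Vitányi [11], who study deterministic protocols that may fail to halt and give a one-way lower bound for identifying a string in a list. When the goal is the string itself, Muchnik [12] and Bauwens and Zimand [13] show that an uninformed sender loses very little, given short advice or randomness. Our results show that randomness no longer suffices when the goal is the string's meaning. The distinction between recognizing an equivalence and computing an invariant for it was studied by Blass and Gurevich [14].

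## Mathematical setup

The sender is Alice and the receiver is Bob. Sentences are first-order and models may be infinite. We write $\vdash$ for entailment and $\equiv$ for logical equivalence. Logarithms are in base 2.

**Initial meeting.** The parties fix a *phrasebook* $W$ of $2^n$ distinct sentences, with $n\ge2$, and integers $0\le\Lambda\le H\le n$ and $0\le q\le n$. The *synonyms* of $\mathtt S\in W$ are the members of $W$ equivalent to it, including $\mathtt S$ itself.

**Private knowledge.** Alice obtains a sentence $\mathtt S\in W$. Bob obtains a list of at most $2^\Lambda$ sentences, with repetitions allowed, whose disjunction is his knowledge $\mathtt R$. The instance is *valid* if $\mathtt S$ is equivalent to some entry of the list and has at most $2^{H-\Lambda}$ synonyms. In particular, $\mathtt S\vdash\mathtt R$.

Given Bob's list, at most $2^H$ texts and $2^\Lambda$ meanings are possible. Thus $H$ is the counting form of the classical conditional entropy, and $\Lambda$ is its semantic counterpart. In the finite setting of [1], the list would name all subsets of Bob's kernel of a prescribed size. The logarithm of its length is then, to leading order, their logical semantic entropy before normalization.

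**Communication.** A *protocol* consists of three algorithms, one for each party and one for the turn rule. All three see $(W,\Lambda,H,q)$, a shared sequence of fair coins, and the bits sent so far. The turn rule says who sends the next bit, or ends the conversation. Bob then outputs a sentence $\hat{\mathtt S}$. Computations may take any amount of time or fail to halt, and elapsed time carries no information.

**Challenge and deduction.** Alice and Bob may make *calls*, each of which reveals whether $\varphi\vdash\psi$ for sentences of the caller's choice. A run *succeeds* if it uses at most $q$ calls in total and halts with $\hat{\mathtt S}\equiv\mathtt S$. Bob can then prove exactly the consequences of $\mathtt S$.

**Figure of merit.** A protocol has *cost $c$ with error $\varepsilon$* if, on every valid instance, it succeeds within $c$ bits with probability at least $1-\varepsilon$. Bits in both directions are counted, and the probability is over the coins.

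## Overview of results

**Theorem 1.**

*(a) There is a one-message protocol that, for every phrasebook and all parameters, halts on every valid instance and has error $n^{-3}$ and cost at most*
$$\Lambda+\frac{H-\Lambda}{2^q}+4\log n+3 .$$

*(b) There is a computable sequence of phrasebooks $W_n$, consisting of satisfiable sentences of length $O(n)$, such that the following holds for every protocol and all sufficiently large $n$. If $40\log n\le\Lambda\le H\le n$, and the protocol has cost $c$ with error $\varepsilon\le1/2$ on $W_n$, then*
$$c\ \ge\ \Lambda+(1-\varepsilon)\frac{H-\Lambda}{2^q}-40\log n .$$

Here and below, the threshold for $n$ depends only on the protocol. Without calls, the converse also holds for expected length, the measure used in [1].

**Theorem 2.** *For every protocol and all sufficiently large $n$, the following holds when $q=0$ and $40\log n\le\Lambda\le H\le n$. If the protocol succeeds with probability at least $1-n^{-3}$ on every valid instance over $W_n$, then on some valid instance it exchanges at least $H-40\log n$ bits in expectation.*

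Complete proofs are in the Supplementary Text.

**Solution architecture.** Alice spends her calls estimating how many synonyms her sentence has. The estimate lets both parties select a few *delegates* for its meaning by proof search. Alice sends the hash of one delegate.

For the converse, we build a theory in which synonym classes double in size $H-\Lambda$ times. Each doubling is delayed until the protocol has been seen to work for the current classes. We then run the protocol on an unrelated sentence and list, where its conversation grows from stage to stage. To serve a stage, the conversation must reveal about $\Lambda$ bits on Alice's current class. A counting argument shows that $c$ bits can do this at only about $c-\Lambda$ stages. A protocol with $q$ calls, run with guessed answers, must serve about a $2^{-q}$ fraction of the stages.

**Need to Know.** If Alice knows Bob's list, she searches for a proof that $\mathtt S$ is equivalent to an entry and sends its index. This takes $\Lambda$ bits, with no calls and no error. Now take $\Lambda=\lceil40\log n\rceil$ and $H=n$. An informed Alice needs $O(\log n)$ bits. An uninformed Alice without calls needs $n-O(\log n)$, essentially the cost of naming her sentence outright.

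**One No is enough.** A protocol whose calls are always answered Yes could do without them, so it is subject to Theorem 2. Suppose instead that Alice asks whether $\mathtt S$ has at least $2,4,8,\ldots$ synonyms, and stops at the first No. She then knows the count within a factor of two, and the code of Section S1 with $d=1$ costs $\Lambda+O(\log n)$. With up to $n$ calls available, a single negative answer separates the two limits.

**The price of incompleteness.** The halving in Theorem 1 relies on Gödel's completeness theorem. Second-order logic has no complete effective proof system, and there the halving fails.

**Theorem 3.** *Consider second-order logic with standard semantics, and let calls decide second-order entailment. There is a computable sequence of phrasebooks on which the following holds for every protocol and all sufficiently large $n$. If $q+40\log n\le\Lambda\le H\le n$, and the protocol has cost $c$ with error $1/2$, then $c\ge H-q-40\log n$.*

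## Implications and next steps

For first-order logic, the two entropies do not by themselves determine the cost of communication. The cost also depends on the ability to recognize that something cannot be proved. The amount required is small: $\lceil\log n\rceil$ calls restore No Need to Know up to $O(\log n)$ bits.

Our converses concern algorithms that must work on all valid instances, and the hard instances are built by diagonalization. Particular sources can be much easier. For example, a known bound on the length of equivalence proofs makes equivalence on $W$ decidable, and then no calls are needed. Our code also has no bound on its running time.

It remains open to find the exchange rate under time limits, for queries weaker than $\mathtt S$, and for equivalence over all finite models.

## Supplementary Text

We use the following classical facts [15].

- First-order entailment is computably enumerable (c.e.), and membership in any c.e. set reduces computably to a single entailment question.
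- Every c.e. relation is defined in $\mathbb N$ by a $\Sigma_1$ formula. Robinson arithmetic, a single sentence $\mathsf{RA}$ true in $\mathbb N$, proves every true $\Sigma_1$ sentence.
- One second-order sentence characterizes $(\mathbb N,0,1,+,\times)$ up to isomorphism.

Throughout, $a=H-\Lambda$.

### S1. Proof of Theorem 1(a)

Assume first that $q\le\lceil\log n\rceil$. Put $d=\lceil a/2^q\rceil$, and let $N$ be the number of synonyms of $\mathtt S$. The statement that $N$ is at least a given number is c.e., so one call decides it. By binary search, Alice finds the largest $j\in\{0,\ldots,2^q-1\}$ with $N\ge2^{jd}$. Since $N\le2^a$,
$$2^{jd}\le N\le2^{(j+1)d}.$$

Consider the following deterministic process, which depends only on $W$, $j$ and $d$. Enumerate all proofs. Whenever $2^{jd}$ unmarked members of $W$ have been proved mutually equivalent, mark the first such group and declare its first member a *delegate*. The class of $\mathtt S$ eventually has $\lfloor N/2^{jd}\rfloor$ delegates, a number between $1$ and $2^d$.

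The shared coins specify a uniformly random hash function from $W$ to strings of $\Lambda+d+\lceil3\log n\rceil$ bits. Alice searches for a delegate provably equivalent to $\mathtt S$, and sends $j$ and its hash.

For all entries of his list in parallel, Bob enumerates the delegates provably equivalent to the entry, keeping only the first $2^d$ for each. He outputs the first kept delegate with the right hash.

Alice's delegate would eventually be kept, so Bob halts. At most $2^{\Lambda+d}$ delegates could ever be kept, and this set does not depend on the hash function. The error is therefore at most $n^{-3}$. The length is $q+\Lambda+d+\lceil3\log n\rceil$, which is within the stated bound.

For larger $q$, use only $\lceil\log n\rceil$ calls. Then $d\le1$ and the length is at most $\Lambda+4\log n+3$. ∎

### S2. Success forces exposure

From now on $n$ is sufficiently large and $40\log n\le\Lambda\le H\le n$. Set
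$$h=\lceil13\log n\rceil,\quad m=n-h,\quad k=\Lambda-h,\quad K=2^k,\quad L=K/n^{17}.$$
Then $k+a\le m$ and $L\ge n^8$. Let $X$ be a set of size $2^m$. Alice's input is $x\in X$ and Bob's is $y=(y_1,\ldots,y_K)\in X^K$.

A *node* is a binary string of length at most $2n$. A *partial protocol* consists of four partial functions: the turn rule at a node $v$, Alice's bit at $(v,x)$, Bob's bit at $(v,y)$, and Bob's output in $X$ at $(v,y)$. A run stops when the turn rule ends it, when a needed value is undefined, or after $2n$ bits. Let $\pi(x,y)$ be the string sent. Nodes at which the rule ends the conversation are *end nodes*.

Suppose the rule names a speaker at every proper prefix of $v$. Let $A_v$ be the set of $x$ for which Alice's function gives the next bit of $v$ at each of these prefixes that is hers. Define $B_v$ likewise for Bob. For all other nodes, let both sets be empty. Then $v$ is a prefix of $\pi(x,y)$ exactly when $x\in A_v$ and $y\in B_v$. Writing $\alpha_v=|A_v|/|X|$, we have for every $y$
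$$\sum_{v:\ y\in B_v}\alpha_v\le2n+1,\qquad\sum_{\text{end nodes }v:\ y\in B_v}\alpha_v\le1. \tag{S1}$$

Fix a partition of $X$ into $M\ge K$ classes of equal size, and let $C(x)$ be the class of $x$. A class $C$ is *$\lambda$-exposed at $v$* if
$$|A_v\cap C|>\lambda\,\alpha_v|C| .$$
At most a $1/\lambda$ fraction of the classes are $\lambda$-exposed at any one node. The pair $(x,y)$ is *$\lambda$-exposed within $c$ bits* if $C(x)$ is $\lambda$-exposed at some prefix of $\pi(x,y)$ of length at most $c$.

We use two input distributions, and in both $y$ is uniform on $X^K$. In the *independent* distribution, $x$ is uniform on $X$ and independent of $y$. In the *matched* distribution, $x$ is uniform on $C(y_j)$ for a uniformly random index $j$. Let $s(c)$ be the probability, under the matched distribution, that the run ends within $c$ bits with an output in $C(x)$.

We will also use the bound
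$$\Pr[\text{some class contains more than } n \text{ entries of } y]\le M\binom Kn M^{-n}\le\frac{2^n}{n!}. \tag{S2}$$

**Lemma 1.** *Let $1\le\lambda\le K/n^{12}$ and $c\le2n$. Under the independent distribution, $(x,y)$ is $\lambda$-exposed within $c$ bits with probability at least $s(c)-n^{-3}$.*

*Proof.* No class is exposed at the empty string. For a nonempty node $v$ with parent $v^-$, and for $z\in X$, define
$$f_v(z)=\frac{|A_v\cap C(z)|}{\alpha_{v^-}|C(z)|}$$
if $C(z)$ is exposed at $v$ and at no proper prefix of $v$. Otherwise put $f_v(z)=0$.

Since $A_v\subseteq A_{v^-}$, the mean $\bar f_v$ over $X$ is at most $1$. A class with $f_v>0$ is not exposed at $v^-$, so also $0\le f_v\le\lambda$. In particular, $f_v$ has variance at most $\lambda$. With $\delta=n^{-5}$, Bernstein's inequality gives
$$\Pr_y\Big[\frac1K\sum_jf_v(y_j)>\bar f_v+\delta\Big]\le\exp\Big(-\frac{K\delta^2}{2\lambda+2\lambda\delta/3}\Big)\le e^{-n^2/3}.$$
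Call $y$ *regular* if this deviation occurs for no $v$, and no class contains more than $n$ entries of $y$. Fix a regular $y$.

For $x$ uniform on $C(z)$, the probability of exposure within $c$ bits is
$$F_y(z)=\sum_{v:\ 1\le|v|\le c,\ y\in B_v}\alpha_{v^-}f_v(z),$$
as we see by splitting according to the first node of exposure. The coefficients sum to at most $2(2n+1)$ by (S1). Hence
$$\frac1K\sum_jF_y(y_j)\ \le\ \frac1{|X|}\sum_zF_y(z)+2(2n+1)\delta .$$
The two averages are the exposure probabilities, given $y$, under the matched and independent distributions respectively.

It remains to bound success without exposure. Let $v$ be an end node with $y\in B_v$ at which Bob's output is defined, and let $C$ be the class of that output. If $C$ is not exposed at $v$, the matched probability of $x\in A_v\cap C$ is at most $(n/K)\lambda\alpha_v$. By (S1), these terms sum to at most $n\lambda/K\le n^{-11}$.

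Averaging over $y$, we find that $s(c)$ exceeds the independent exposure probability by at most
$$2(2n+1)n^{-5}+n^{-11}+2^{2n+1}e^{-n^2/3}+2^n/n!\ \le\ n^{-3}.\qquad∎$$

### S3. A short conversation serves few stages

A *history* consists of partitions $\mathcal C_0,\ldots,\mathcal C_a$ of $X$ and partial protocols $\Pi_0,\ldots,\Pi_a$, subject to two conditions.

- $\mathcal C_0$ consists of singletons, and $\mathcal C_{t+1}$ merges the classes of $\mathcal C_t$ in pairs. Two merged classes are *partners*.
- Each partial function of $\Pi_{t+1}$ extends the corresponding one of $\Pi_t$.

We write $C_t(x)$, $\pi_t$, $A_v^t$, $B_v^t$ and $\alpha_v^t$ for the objects at stage $t$. The sets $A^t_v$ and $B^t_v$ grow with $t$, and $\pi_t(x,y)$ is a prefix of $\pi_{t+1}(x,y)$. Stage $t$ has $2^{m-t}\ge K$ classes. From here on, "exposed" means $L$-exposed unless another threshold is given.

Let $g=\lceil\log(2(n+1)^2)\rceil$. For a node $w$, let $V_t(w)$ be the set of classes of $\mathcal C_t$ that contain a class exposed at a prefix of $w$ at some stage in $[t-g,t]$. The pair $(x,y)$ has a *clash* at stage $t<a$ if the partner of $C_t(x)$ lies in $V_t(\pi_t(x,y))$.

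At stage $t-i$, a node exposes at most $2^{m-t+i}/L$ classes. Thus $V_t(w)$ contains at most a fraction $(2n+1)2^{g+1}/L$ of $\mathcal C_t$. It is also determined before the classes of $\mathcal C_t$ are paired. For a uniformly random pairing, every $(x,y)$ therefore satisfies
$$\Pr[\text{clash at stage }t]\le\frac{2(2n+1)2^{g+1}}{L}\le n^{-4}. \tag{S3}$$

**Lemma 2.** *Fix a history, a list $y$, and integers $0\le c\le2n$ and $r\ge1$. Consider the $x\in X$ for which $(x,y)$ has no clash and is exposed within $c$ bits at $r$ or more stages. They form at most a fraction $n^4\,2^{c-r}/L$ of $X$.*

*Proof.* Take such an $x$. Let $J$ be the set of stages at which it is exposed within $c$ bits, and put
$$t^*=\max J,\qquad D=(J+\{0,\ldots,g\})\cap[0,t^*].$$
Suppose $D$ consists of $\nu$ maximal intervals of integers. Each interval except the last ends in $g$ stages outside $J$. Therefore
$$|D|\ge r+g(\nu-1). \tag{S4}$$

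We claim that $x$ is determined by four items:

1. the string $\pi$ obtained by truncating $\pi_a(x,y)$ to at most $c$ bits;
2. the set $D$, which also gives $t^*$;
3. the class $C_{t^*}(x)$;
4. for each $t<t^*$ outside $D$, one bit saying which half of $C_{t+1}(x)$ is $C_t(x)$.

We recover the classes in descending order, ending with $C_0(x)=\{x\}$. Only stages $t\in D$ with $t<t^*$ need an argument. Let $w$ be $\pi_t(x,y)$ truncated to at most $c$ bits, which is a prefix of $\pi$. Since $J$ meets $[t-g,t]$, we have $C_t(x)\in V_t(w)$. Since there is no clash, its partner is not in $V_t(w)$.

The sets $V_t(\cdot)$ grow along $\pi$. So we can take the shortest prefix $w'$ of $\pi$ for which $V_t(w')$ contains a half of $C_{t+1}(x)$. This $w'$ is a prefix of $w$, and the only half in $V_t(w')$ is $C_t(x)$. The claim follows.

There are fewer than $2^{c+1}$ choices of $\pi$. Given $\pi$ and $D$, the class in item 3 is exposed at a prefix of $\pi$ at stage $t^*$, which leaves at most $(2n+1)2^{m-t^*}/L$ choices. Item 4 has $t^*+1-|D|$ bits. At most $(n+1)^{2\nu}$ sets $D$ have $\nu$ intervals. By (S4), the fraction of $X$ in question is at most
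$$2^{c+1}\,\frac{2(2n+1)}{L}\sum_{\nu\ge1}(n+1)^{2\nu}2^{-r-g(\nu-1)}\ \le\ \frac{8(2n+1)(n+1)^2\,2^{c-r}}{L}\ \le\ \frac{n^4\,2^{c-r}}L.\qquad∎$$

The next lemma is needed only for Theorem 2.

**Lemma 3.** *Fix a history, a list $y$ and a stage $t$. All but a fraction $(2n+1)n^{-5}$ of the $x\in X$ have the following property. If $v$ is a prefix of $\pi_t(x,y)$ and $C_a(x)$ is $n^5L$-exposed at $v$ at stage $a$, then $C_t(x)$ is exposed at $v$ at stage $t$.*

*Proof.* Fix $v$ with $y\in B^t_v$, and a class $C\in\mathcal C_a$ that is $n^5L$-exposed at $v$ at stage $a$. The number of $x\in A_v^t\cap C$ whose stage-$t$ class is not exposed at $v$ is at most
$$L\alpha_v^t|C|\le L\alpha_v^a|C|\le n^{-5}|A_v^a\cap C| .$$
Sum over $C$, and then over $v$ using (S1) at stage $a$. ∎

### S4. The hard phrasebooks

A *numerical protocol* is a protocol without calls whose parameters are $(n,\Lambda,H,q)$, and in which numbers take the place of sentences. Fix an effective enumeration of all of them, including those that fail to halt.

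Given parameters, a set $X$ of numbers, the coins and a clock $\tau$, a numerical protocol defines a partial protocol. We treat a value as undefined if computing it takes more than $\tau$ steps, or if it is not of the required type. Only the first $\tau$ coins matter, and raising $\tau$ extends the partial protocol.

We now enumerate an equivalence relation $\sim$ on $\mathbb N$. For each $n$ above an absolute constant, split the integers in $[2^n,2^{n+1})$ into $2^h$ blocks of size $2^m$. Assign a separate block to each *label*
$$(i,\Lambda,H,q,c_1,p_1,c_2,p_2).$$
Here $i,q\le n$ and $c_1,c_2\le2n$ are nonnegative integers, $\Lambda$ and $H$ are as in Section S2, and $p_1,p_2\in[0,1]$ are multiples of $n^{-3}$. There are $O(n^{12})$ labels, so there are enough blocks.

On the block $X$ with this label, use the $i$-th numerical protocol. Start from the partition $\mathcal C_0$ into singletons and from $\tau=0$. For $t=0,\ldots,a$, do the following.

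1. Raise $\tau$ until the clocked protocol satisfies $s(c_1)>p_1$ and $s(c_2)>p_2$, where $s$ refers to $\mathcal C_t$ and is averaged over the coins. Call this clocked protocol $\Pi_t$.
2. If $t<a$, take the first pairing of $\mathcal C_t$ that minimizes the probability of a clash at stage $t$, over the coins and the independent distribution. This gives $\mathcal C_{t+1}$. Declare the members of each new class equivalent under $\sim$.

For each $\tau$, these probabilities are computable rationals. Step 1 may wait forever, in which case $\sim$ on this block remains $\mathcal C_t$. Numbers outside labeled blocks are equivalent only to themselves. Running all blocks in parallel shows that $\sim$ is c.e.

Let $\varphi$ be a $\Sigma_1$ formula defining $\sim$, and let $P$ be a new unary predicate. Write $\underline x$ for a closed term of length $O(\log x)$ denoting $x$. Put
$$\Theta=\mathsf{RA}\wedge\forall u\,\forall v\,\big(\varphi(u,v)\to(P(u)\leftrightarrow P(v))\big),$$
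$$\mathtt S_x=\Theta\wedge P(\underline x),\qquad W_n=\{\mathtt S_x:2^n\le x<2^{n+1}\}.$$
If $x\sim z$, then $\mathsf{RA}\vdash\varphi(\underline x,\underline z)$, so $\mathtt S_x\equiv\mathtt S_z$. Conversely, interpret $P$ in $\mathbb N$ as the class of $x$. This gives a model of $\mathtt S_x$ in which $\mathtt S_z$ fails for every $z\not\sim x$. Thus every $\mathtt S_x$ is satisfiable, and
$$\mathtt S_x\equiv\mathtt S_z\iff x\sim z. \tag{S5}$$

**Lemma 4.** *Fix a protocol that makes no calls. Let $n$ be sufficiently large, and let $\Lambda,H,q,c_1,p_1,c_2,p_2$ be as in a label. Suppose that, for $u=1,2$, the protocol succeeds within $c_u$ bits with probability greater than $p_u$ on every valid instance over $W_n$. Then there is a history, depending on the coins, such that over the coins and the independent distribution:*

*(i) the probability of any clash is at most $n^{-3}$;*

*(ii) for every stage, every $u\in\{1,2\}$ and every $\lambda\in\{L,n^5L\}$, the pair is $\lambda$-exposed within $c_u$ bits at that stage with probability at least $p_u-n^{-3}$.*

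*Proof.* Turn the protocol into a numerical one as follows. Run it on $W_n$, replacing each input number $z$ by $\mathtt S_z$. When Bob outputs $\hat{\mathtt S}$, he searches for a proof that it is equivalent to some $\mathtt S_z\in W_n$, and outputs $z$. After a successful run, this search halts with $z\sim x$.

This numerical protocol has some index $i$ in the enumeration. Take $n\ge i$ and consider the block with the corresponding label.

Suppose step 1 waits forever at stage $t$. By (S5), the synonym classes in the block are then exactly the classes of $\mathcal C_t$, which have size $2^t\le2^a$. Since $K\le2^\Lambda$, every matched input is a valid instance. The unclocked success probabilities therefore exceed $p_1$ and $p_2$. The clocked probabilities increase to the unclocked ones, so step 1 terminates, a contradiction.

Hence all stages are completed. The minimizing pairing is at least as good as a random one, so (S3) and $a\le n$ give (i). Lemma 1, averaged over the coins, gives (ii). ∎

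### S5. Proofs of Theorems 1(b) and 2

*Proof of Theorem 1(b).* We may assume that $c$ is an integer and $c\le2n$. Put $p=(1-\varepsilon)2^{-q}$.

First, $c\ge k-1$. To see this, note that a block whose label has $H=\Lambda$ undergoes no merges. Give Bob $K$ distinct sentences from such a block, and give Alice a random one of them. For fixed coins, Bob's output is a function of the conversation, and there are at most $2^c$ completed conversations of at most $c$ bits. So $2^c/K\ge1/2$. This proves the theorem when $pa\le4$.

Now let $pa>4$. Answer every call by a fair coin, using two reserved parts of the shared sequence, one for each party. A successful run has at most $q$ calls, and all of them are guessed correctly with probability at least $2^{-q}$. The resulting protocol makes no calls. On every valid instance, it succeeds within $c$ bits with probability at least $p$.

Apply Lemma 4 with $c_1=c_2=c$, and with $p_1=p_2$ the largest multiple of $n^{-3}$ strictly below $p$. Let $Z$ be the number of stages at which the pair is exposed within $c$ bits. By (ii),
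$$\mathbb E Z\ge(a+1)(p-2n^{-3})\ge pa-1 .$$
Put $b=\log(n^42^c/L)=c-k+21\log n$. By Lemma 2 and (i),
$$\mathbb E Z\le\sum_{r\ge1}\min(1,2^{b-r})+(a+1)n^{-3}\le\max(b,0)+3 .$$
Since $pa>4$, it follows that $b\ge pa-4$. Therefore
$$c\ge k+pa-21\log n-4\ge\Lambda+pa-40\log n.\qquad∎$$

*Proof of Theorem 2.* Suppose the expected length is less than $\bar c=H-40\log n$ on every valid instance. Put $c=\lfloor\bar c\rfloor+2\le n$. By Markov's inequality, more than $c$ bits are sent with probability at most $\bar c/(\bar c+2)\le1-2/n$.

Modify the protocol so that, if the conversation has not ended after $c$ bits, Alice sends the $n$-bit index of her sentence and Bob outputs that sentence. The new protocol succeeds within $c$ bits with probability at least $2/n-n^{-3}>1/n$. It succeeds within $2n$ bits with probability at least $1-n^{-3}$. Apply Lemma 4 with
$$(c_1,p_1)=(c,\,1/n),\qquad(c_2,p_2)=(2n,\,1-2n^{-3}).$$

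Consider the event that all of the following hold.

- At stage $a$, the class $C_a(x)$ is $n^5L$-exposed at a prefix $v$ of $\pi_a(x,y)$ with $|v|\le c$.
- At every stage, the pair is exposed within $2n$ bits.
- At every stage, $x$ has the property in Lemma 3.
- There is no clash.

Its probability is at least
$$\Big(\frac1n-n^{-3}\Big)-3(n+1)n^{-3}-(n+1)(2n+1)n^{-5}-n^{-3}\ \ge\ \frac1{2n}.$$

On this event, the pair is exposed within $c$ bits at every stage $t$. If $|\pi_t(x,y)|\le c$, this follows from the second item. Otherwise $v$ is a prefix of $\pi_t(x,y)$, and it follows from the third. Lemma 2 with $r=a+1$ now gives
$$\frac1{2n}\le\frac{n^4\,2^{c-a-1}}{L}.$$
Hence $c\ge k+a-22\log n\ge H-35\log n-1$, contradicting the choice of $c$. ∎

### S6. Proof of Theorem 3

Use the same blocks and labels, but define $\sim$ differently. On a labeled block, run the $i$-th numerical protocol with no clock. Each coin sequence gives a partial protocol, with sets $A_v$.

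Given a partition into classes of size $2^a$, call the coins *bad* if some node $v$ and class $C$ satisfy
$$|A_v\cap C|>6\alpha_v2^a+5n .$$
Fix the coins and $v$, and let $u$ be the least integer exceeding the right side. A uniformly random set $C$ of size $2^a$ satisfies
$$\Pr[|A_v\cap C|\ge u]\le\binom{2^a}{u}\alpha_v^u\le\Big(\frac{e\,\alpha_v2^a}{u}\Big)^u\le2^{-5n}.$$
There are at most $2^{3n+1}$ pairs of a node and a class. Averaging over partitions, we find one for which the coins are bad with probability less than $2^{-n}$. Let $\sim$ on the block be the first such partition.

For each coin sequence, the clocked partial protocol eventually equals the unclocked one, because only finitely many computations are involved. By dominated convergence, the probability of bad coins is the limit of a uniformly computable sequence of rationals. Hence $\sim$ is definable in first-order arithmetic. In the definition of $\Theta$, let $\varphi$ be such a definition, and replace $\mathsf{RA}$ by the second-order sentence characterizing $\mathbb N$. Then (S5) holds again.

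Take a protocol of integer cost $c\le2n$ with error $1/2$; larger costs satisfy the theorem trivially. Guess its calls and translate its inputs as before. The definition of $\sim$ does not use Bob's outputs, so we leave them as sentences. Consider a block labeled with this protocol and these parameters. Every matched input is valid, so the matched probability of success within $c$ bits is at least $2^{-q-1}$.

Fix coins that are not bad, and a list $y$ with at most $n$ entries in each class. At each end node, Bob's output is correct for at most one class. At most $2^c$ end nodes of length at most $c$ can be reached. By (S1), the conditional success probability is at most
$$\frac nK\sum_v\big(6\alpha_v+5n2^{-a}\big)\le\frac nK\big(6+5n2^{c-a}\big),$$
where the sum is over those end nodes with $y\in B_v$. Together with (S2), this gives
$$2^{-q-1}\le2^{-n}+\frac{2^n}{n!}+\frac{6n}{K}+5n^2\,2^{c-a-k}.$$
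The first three terms total at most $8n/K$. This is at most $2^{-q-2}$, because $q\le\Lambda-40\log n$. Therefore
$$c\ge k+a-q-2\log n-5\ge H-q-40\log n.\qquad∎$$
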